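# Consistency of the EEF with Increasing Signal-to-Noise Ratio: A Short Proof and the Exact Condition on the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding and Kay showed that the minimum description length (MDL) criterion is inconsistent as the noise variance $\sigma^2\to0$. They also stated that the exponentially embedded family (EEF) is consistent, even for nonlinear signals in non-Gaussian noise. We give a short proof in which the noise realization is held fixed. The EEF argument uses no distribution theory, no property of the maximum likelihood estimate, and no regularity of the signal. It also shows that their general statement is false for some extremely light-tailed noise. We identify exactly which of their noise densities make it true and prove it for all of those, which include every Gaussian mixture they consider.

**Index Terms**

Consistency, exponentially embedded families, high signal-to-noise ratio, minimum description length, model order selection

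## I. Introduction

When candidate signal models are nested, the maximized likelihood cannot decrease with the order, so a selection rule must charge for each parameter. Akaike's information criterion (AIC) [1] and the MDL [2], [3] charge a fixed amount, while the charge of the EEF [4] depends on the data. Ding and Kay [5] studied these rules for a fixed sample size $N$ as $\sigma^2\to0$. They found that the MDL and the AIC keep overestimating the order, and they argued that the EEF finds the true order with probability tending to one. Their general argument uses the implicit function theorem, the limiting behavior of the maximum likelihood estimate (MLE), and three theorems on likelihood ratios.

Most later work concerns linear models in Gaussian noise. Schmidt and Makalic [6] pointed out that the MDL in [5] is the Bayesian information criterion (BIC), and proved that refined MDL criteria are consistent. Stoica and Babu [7] derived forms of the BIC suited to a high signal-to-noise ratio (SNR). Kallummil and Kalyani [8], [9] showed that a consistent penalty must diverge, but more slowly than $\sigma^{-2}$. Theirs is the simplest approach we know for the linear case, and it relies on central and noncentral chi-square laws. For the general case we know of no argument other than that of [5].

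The balance between a diverging penalty and a faster diverging misfit comes from these papers. The comparison of order $p$ with order $p+1$ in Section III is from [5]. Bounding a minimum by its value at the true parameter is a standard device in estimation theory. Our simplification is to fix the noise and measure every likelihood against the peak of the noise density. The EEF proof then reduces to one expansion of a logarithm.

The general claim of [5] cannot be proved as stated, because it has a counterexample. We prove it under a tail condition, and we show that this condition is necessary and sufficient within the class of densities allowed in [5]. We have not seen the condition or the counterexample elsewhere. Equation and appendix numbers of [5] refer to its authors' manuscript.

Section II sets up the problem. Section III treats the MDL and the AIC, and Section IV treats the EEF. Section V checks the examples of [5], and Section VI concludes. The appendices show that the tail condition cannot be removed. They are not needed for the consistency proof.

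## II. Problem Statement

Let $S_i\subseteq\mathbb R^N$ be the set of signals allowed by the model with $i$ parameters, where $\{\mathbf 0\}=S_0\subseteq S_1\subseteq\cdots\subseteq S_M$. We observe

$$\mathbf x=\mathbf s+\sigma\mathbf u, \tag{1}$$

where $\sigma$ is known and $\mathbf u$ has a known probability density function (PDF) $f$. The true order is $p\in\{1,\dots,M\}$, meaning that

$$\mathbf s\in S_p\quad\text{and}\quad \delta=\operatorname{dist}(\mathbf s,S_{p-1})>0. \tag{2}$$

This separation is also assumed in [5, Appendix E]. In a full-rank linear model it says that the $p$th coefficient is nonzero.

Define

$$l_i=2\ln\frac{\sup_{\mathbf t\in S_i}f((\mathbf x-\mathbf t)/\sigma)}{f(\mathbf x/\sigma)},\qquad i=1,\dots,M.$$

The MDL and the AIC maximize $l_i-\gamma i$, with $\gamma=\ln N$ and $\gamma=2$ respectively. The EEF maximizes

$$EEF(i)=\begin{cases}l_i-i\left[\ln(l_i/i)+1\right],& l_i>i,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

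A rule is *consistent* if its probability $P_c$ of selecting $p$ tends to one as $\sigma\to0$.

The general claim of [5] is that the EEF is consistent under two hypotheses.

- **(DK1)** The signal is a Lipschitz function of its parameters.
- **(DK2)** $\ln f$ is Lipschitz on every ball, and $f(\mathbf a_n)/f(\mathbf b_n)\to\infty$ whenever $\|\mathbf b_n\|-\|\mathbf a_n\|\to\infty$.

We never use (DK1). Throughout we assume the following, which (DK2) implies on taking $\mathbf a_n=\mathbf 0$.

**Assumption 1):** $f$ is continuous, positive, and tends to zero at infinity.

The function $\phi(\mathbf v)=2\ln\left(\max f/f(\mathbf v)\right)$ is then continuous and nonnegative, and it tends to infinity with $\|\mathbf v\|$. For standard white Gaussian noise, $\phi(\mathbf v)=\|\mathbf v\|^2$. We can write

$$l_i=L-R_i,\qquad L=\phi(\mathbf x/\sigma),\qquad R_i=\inf_{\mathbf t\in S_i}\phi\left(\frac{\mathbf x-\mathbf t}{\sigma}\right)\ge0. \tag{4}$$

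Now fix $\mathbf u$ and let $\sigma\to0$. Since $\mathbf s\ne\mathbf 0$, and since $\mathbf t=\mathbf s$ is allowed in $R_p$,

$$L\to\infty,\qquad 0\le R_p\le\phi(\mathbf u). \tag{5}$$

By (2) and the triangle inequality,

$$\left\|\frac{\mathbf x-\mathbf t}{\sigma}\right\|\ge\frac{\delta}{\sigma}-\|\mathbf u\|\qquad\text{for }\mathbf t\in S_i,\ i<p. \tag{6}$$

All limits and $O(\cdot)$ terms below are for fixed $\mathbf u$. We return to probabilities by bounded convergence: if, for each $\mathbf u$, an event holds for all sufficiently small $\sigma$, then its probability tends to one. The events involved are measurable because $R_i$ is an infimum of continuous functions.

## III. Inconsistency of the MDL and the AIC

In the linear model, $S_i$ is the span of the first $i$ of the linearly independent vectors $\mathbf h_1,\dots,\mathbf h_M$. Let $Q$ denote the standard Gaussian right-tail probability.

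**Theorem 1 (Overestimation under a fixed penalty).** *Consider the linear model with $p<M$, and the rule that maximizes $l_i-\gamma i$ for a fixed $\gamma>0$. There is $c>0$ such that $1-P_c\ge c$ for every $\sigma$, and the probability of overestimation has lower limit at least $c$ as $\sigma\to0$. For standard white Gaussian noise we may take $c=2Q(\sqrt\gamma)$.*

*Proof:* For $i\ge p$ the subspace $S_i$ contains $\mathbf s$, so $R_i=\inf_{\mathbf t\in S_i}\phi(\mathbf u-\mathbf t)$ does not depend on $\sigma$. Hence neither does the event $E=\{R_p-R_{p+1}>\gamma\}$, on which order $p+1$ beats order $p$. For $i<p$, (6) gives $R_i\to\infty$, so by (5) order $p$ eventually beats every smaller order. Both bounds therefore hold with $c=\Pr\{E\}$.

Let $\mathbf h\in S_{p+1}$ be a unit vector orthogonal to $S_p$. In the Gaussian case $R_p-R_{p+1}=(\mathbf h^T\mathbf u)^2$, so $c=2Q(\sqrt\gamma)$. In general, if $\|\mathbf u-r\mathbf h\|\le1$, then

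$$R_{p+1}\le\max_{\|\mathbf v\|\le1}\phi(\mathbf v),\qquad R_p\ge\inf_{\|\mathbf v\|\ge r-1}\phi(\mathbf v).$$

For large $r$ this ball lies in $E$, and so $c>0$. ■

## IV. Consistency of the EEF

The following lemma compares the true order with larger and smaller orders at once.

**Lemma 1 (Difference of EEF scores).** *As $\sigma\to0$,*

$$\begin{aligned}
EEF(p)-EEF(i)&=R_i+(i-p)\ln L+O(1)&&\text{if }R_i\le L/2,\\
EEF(p)-EEF(i)&\ge L/2-p\ln L+O(1)&&\text{if }R_i>L/2.
\end{aligned} \tag{7}$$

*Proof:* By (5) we may assume $L>2M$. If $R_i\le L/2$, then $i<L/2\le l_i\le L$. Thus $\ln l_i=\ln L+O(1)$, and (3) becomes

$$EEF(i)=L-R_i-i\ln L+O(1).$$

If $R_i>L/2$, then $EEF(i)\le\max(l_i,0)<L/2$. By (5), the first case eventually applies to $i=p$ and gives $EEF(p)=L-p\ln L+O(1)$. Subtracting proves (7). ■

The second bound in (7) tends to infinity. Hence order $p$ beats order $i$ for all small $\sigma$ provided that

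$$R_i+(i-p)\ln L\to\infty. \tag{8}$$

For $i>p$ this is immediate from $R_i\ge0$. So Assumption 1) alone makes the probability of overestimation vanish, and it remains to check (8) for $i<p$.

### A. White Gaussian Noise

Here $\ln L=O(\ln(1/\sigma))$, while (6) gives $R_i\ge(\delta/\sigma-\|\mathbf u\|)^2$ for $i<p$ and small $\sigma$. Thus (8) holds and the EEF is consistent. This proves the linear-model result of [5], and it applies equally to nonlinear signals.

### B. General Noise

For other densities we need the misfit to outgrow the penalty in the same way.

**Assumption 2):** If $\|\mathbf v_n\|\to\infty$ and $\|\mathbf v_n\|=O(\|\mathbf w_n\|)$, then

$$\phi(\mathbf w_n)-(p-1)\ln\phi(\mathbf v_n)\to\infty.$$

This is automatic for $p=1$. It holds for every $p$ if $\phi(\mathbf v)$ lies between two positive powers of $\|\mathbf v\|$ for large $\|\mathbf v\|$, since then $\ln\phi(\mathbf v_n)=O(\ln\|\mathbf w_n\|)$. That covers Gaussian noise with any nonsingular covariance, all finite mixtures of such Gaussians, and independent Laplace noise. Colored Gaussian noise, in particular, is not covered by (DK2).

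**Theorem 2 (Consistency of the EEF).** *Under Assumptions 1) and 2), for every $\mathbf u$, the true order $p$ is the unique maximizer of $EEF(i)$ for all sufficiently small $\sigma$. Hence $P_c\to1$ as $\sigma\to0$.*

*Proof:* We check (8) for $1\le i<p$ along an arbitrary sequence $\sigma_n\to0$. Put $\mathbf v_n=\mathbf x/\sigma_n$. Choose $\mathbf t_n\in S_i$ so that $\mathbf w_n=(\mathbf x-\mathbf t_n)/\sigma_n$ satisfies $\phi(\mathbf w_n)\le R_i+1$. We have $\|\mathbf v_n\|\sim\|\mathbf s\|/\sigma_n\to\infty$, and (6) gives $\|\mathbf v_n\|=O(\|\mathbf w_n\|)$. Therefore, for large $n$,

$$R_i+(i-p)\ln L\ \ge\ \phi(\mathbf w_n)-1-(p-1)\ln\phi(\mathbf v_n)\to\infty.\qquad ■$$

### C. Necessity of the Tail Condition

The next two theorems show that Assumption 2) excludes only densities for which the claim of [5] is false, and that such densities exist. They are proved in Appendices A and B.

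**Theorem 3 (Necessity of Assumption 2).** *Let $N\ge2$ and $M\ge p$. Suppose that $f$ satisfies (DK2) but not Assumption 2). Then there are a model with linear signals and true order $p$, and a sequence $\sigma_n\to0$, along which the EEF has $P_c\to0$. If $M\le N$, the vectors $\mathbf h_i$ can be taken orthonormal.*

**Theorem 4 (A density for which the EEF fails).** *For every $N$, there is a PDF with zero mean and identity covariance that satisfies (DK2) and violates Assumption 2) for every $p\ge2$.*

Linear signals satisfy (DK1). So Theorems 3 and 4 contradict the general claim of [5], already for $N=3$ and $M=p=2$. The gap is in the step after [5, (27)]. There, for $j<p$, the divergence of $l_p-l_j$ is taken to overcome the diverging penalty, but the two rates are not compared.

Theorems 2 and 3 together give the exact form of the result. *For $N\ge2$ and a PDF satisfying (DK2), the EEF is consistent in every nested model with true order $p$ if and only if Assumption 2) holds.*

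## V. Examples

We check the hypotheses in the settings simulated in [5], all of which have white Gaussian noise and $N=20$.

### A. Linear Signal

For a polynomial or any other full-rank linear model, (2) holds whenever $\mathbf s\in S_p\setminus S_{p-1}$, because $S_{p-1}$ is closed. The EEF is therefore consistent. If $p<M$, Theorem 1 bounds $P_c$ by $1-2Q(\sqrt{\ln20})\approx0.917$ for the MDL and by $1-2Q(\sqrt2)\approx0.843$ for the AIC, at every SNR.

### B. Non-Linear Signal

Let $S_i$ consist of sums of at most $i$ sinusoids with unknown amplitudes, frequencies and phases. There are $3i$ parameters, so $3i$ replaces $i$ as the parameter count in (3). This multiplies the coefficients of $\ln L$ in (7) and (8) by three, and the argument of Section IV-A is unchanged.

To verify (2), suppose that $N\ge4p-1$ and that $\mathbf s$ has $p$ distinct frequencies in $(0,1/2)$ with nonzero amplitudes. As in Prony's method, form the Hankel matrix $\mathbf T(\mathbf y)=(y[k+m])_{0\le k,m<2p}$. A signal in $S_{p-1}$ is a sum of at most $2p-2$ complex exponentials, so $\det\mathbf T$ vanishes on $S_{p-1}$. On the other hand, $\mathbf T(\mathbf s)=\mathbf V\mathbf D\mathbf V^T$, where $\mathbf V$ is a Vandermonde matrix on $2p$ distinct nodes and $\mathbf D$ is diagonal and nonsingular. Continuity of the determinant gives $\delta>0$, so the EEF is consistent.

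## VI. Conclusion

For a fixed noise realization, a competitive order $i$ has EEF score $L-R_i-i\ln L+O(1)$. Orders above the true one lose at least $\ln L$ through the penalty and recover only a bounded amount in fit. Orders below it lose more in fit than they save in penalty, provided Assumption 2) holds, and this proviso cannot be weakened among the densities of [5]. The MDL and the AIC are inconsistent because their penalties stay bounded.

## Appendix A: Proof of Theorem 3

Since Assumption 2) fails, $p\ge2$. After passing to a subsequence, there are $\epsilon>0$, a constant $B$, and vectors with

$$\|\mathbf v_n\|\to\infty,\qquad\|\mathbf w_n\|\ge\epsilon\|\mathbf v_n\|,\qquad\phi(\mathbf w_n)-(p-1)\ln\phi(\mathbf v_n)\le B.$$

Choose unit vectors $\mathbf h_1,\dots,\mathbf h_M$ with $\mathbf h_p$ orthogonal to $\mathbf h_1,\dots,\mathbf h_{p-1}$, taking them orthonormal if $M\le N$. Let $S_i$ be the span of the first $i$, and set

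$$\mathbf s=2\mathbf h_1+\tfrac{\epsilon}{2}\mathbf h_p,\qquad\sigma_n=1/\|\mathbf v_n\|.$$

Then (2) holds with $\delta=\epsilon/2$.

Fix $\mathbf u$ and put $\mathbf z_n=(\mathbf x-2\mathbf h_1)/\sigma_n$, so that $R_1\le\phi(\mathbf z_n)$. We have

$$\|\mathbf x/\sigma_n\|-\|\mathbf v_n\|\ge\|\mathbf v_n\|-\|\mathbf u\|\to\infty,\qquad
\|\mathbf w_n\|-\|\mathbf z_n\|\ge\tfrac\epsilon2\|\mathbf v_n\|-\|\mathbf u\|\to\infty.$$

By (DK2), $L\ge\phi(\mathbf v_n)$ for large $n$, and $\phi(\mathbf w_n)-\phi(\mathbf z_n)\to\infty$. Hence

$$R_1-(p-1)\ln L\le\phi(\mathbf z_n)-\phi(\mathbf w_n)+B\to-\infty.$$

In particular $R_1\le L/2$ for large $n$, and the first line of (7) gives $EEF(p)-EEF(1)\to-\infty$. This holds for every $\mathbf u$, so $P_c\to0$ along $\sigma_n$. ■

## Appendix B: Proof of Theorem 4

Define $\psi(r)=r$ for $0\le r\le1$, and $\psi(r)=e^{\psi(r-1)}$ for $r>1$. The two formulas agree at $r=1$. By induction over unit intervals, $\psi$ is continuous and locally Lipschitz, with $\psi'\ge1$ between consecutive integers. Thus $\psi(b)-\psi(a)\ge b-a$ for $b\ge a\ge0$.

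It follows that

$$f(\mathbf v)=C\exp\left(-\psi(\|\mathbf v\|)/2\right),$$

with $C$ a normalizing constant, is a spherically symmetric PDF with finite variance that satisfies (DK2). For this PDF, $\phi(\mathbf v)=\psi(\|\mathbf v\|)$. Taking $\|\mathbf w_n\|=n$ and $\|\mathbf v_n\|=n+1$ gives

$$\phi(\mathbf w_n)-(p-1)\ln\phi(\mathbf v_n)=(2-p)\psi(n)\le0\qquad\text{for }p\ge2,$$

so Assumption 2) fails. Rescaling $\mathbf u$ to have identity covariance affects neither (DK2) nor Assumption 2). ■
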